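\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Comp}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{Diminishing returns in minibatch Wasserstein:\\ convexity in the batch size and a two-thirds law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minibatch Wasserstein loss averages optimal transport costs between random batches of size $m$. As $m$ grows, it decreases from the mean pairwise cost to the optimal transport cost. We ask whether each additional sample is worth at most as much as the previous one. For the continuous and semi-discrete losses, we prove that it is: they are convex in $m$ for every ground cost and all distributions. For batches drawn without replacement from two datasets of size $n$, convexity at $m$ holds for all data if and only if $m\le 2n/3$. Conversely, every convex nonincreasing function is a scaling limit of minibatch losses. As applications, we bound the benefit of larger batches using the current batch size alone, and we find the exact asymptotic width of the set of optimal dual potentials in random Euclidean matching.
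\end{abstract}

\section{Introduction}

Optimal transport (OT) is widely used in machine learning to compare and to couple probability distributions. On large datasets it is usually solved on small random batches, and the results are averaged. Fatras et al.\ \cite{fatras20} formalized this practice and studied the averaged cost $U_m$ as a loss in its own right. They observed that the batch size $m$ interpolates between the mean pairwise cost, at $m=1$, and the exact OT cost between the two datasets, at $m=n$.

Little is known in general about the curve between these endpoints. It is nonincreasing \cite{feng,boite}, and when a distribution is compared with itself under a metric cost, its relative decrease obeys a sharp bound \cite{yangyu}. Its behavior for large $m$ is known in specific geometries \cite{ast,gt,xu}. These results do not say whether a user who gains little from enlarging the batch could gain much more from the next enlargement of the same size. That is a question about second differences, and to our knowledge it has not been studied.

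In this paper we determine when
\begin{equation}\label{eq:convex}
U_{m-1}-U_m\ \ge\ U_m-U_{m+1}
\end{equation}
holds for the three losses of \cite{fatras20}, with exact OT inside each batch. For the continuous and semi-discrete losses it always holds. For the discrete-discrete loss it is guaranteed exactly up to $m=2n/3$. The latter is a deterministic statement about the assignment problems on the submatrices of an arbitrary real matrix. Section 2 reviews earlier work and the tools that we borrow. Section 3 gives definitions, examples and the main theorems, and Section 4 applies them to dual potentials. Complete proofs are in the supplementary material.

\section{Wasserstein distance and sample size}

\paragraph{Wasserstein distance and assignments}
For a ground cost $c$, let $W(\alpha,\beta)$ be the infimum of $\int c\,d\pi$ over the couplings $\pi$ of $\alpha$ and $\beta$. No root is taken, so $W$ is the usual $W_p^p$ when $c(x,y)=|x-y|^p$. Between two uniform measures on $m$ points, $mW$ is the value of an assignment problem. The optimal dual potentials of this problem are in general not unique. In economics they describe the core of an assignment market \cite{shapley}, whose size is studied for other random models in \cite{kanoria}.

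\paragraph{Dependence on the batch size}
Monotonicity of $U_m$ is proved, for instance, by Feng \cite{feng} and by Bo\"it\'e, Delon and Nadjahi \cite{boite}. The finite-sample result closest to ours is due to Yang and Yu \cite{yangyu}. They show that $U_{m-1}\le(1+\frac1{2m-2})U_m$ when $\alpha=\beta$ and $c$ is a metric. Our inequalities concern the next order of differences and need neither assumption. We will also use two asymptotic results for the case where $\alpha=\beta$ is uniform on $[0,1]^d$ and $c=|x-y|^p$:
\begin{equation}\label{eq:known}
U_m\sim\frac{\log m}{2\pi m}\quad(d=p=2)\ \text{\cite{ast}},\qquad
U_m\sim c_{d,p}\,m^{-p/d}\quad(d\ge3,\ p\ge1)\ \text{\cite{gt}},
\end{equation}
where $0<c_{d,p}<\infty$.

\paragraph{Combinatorial tools}
Two ingredients of our proofs are known, and we reprove them in the form we need. The first, Lemma \ref{lem:comp}, replaces subsampling of the sources by random integer masses on the targets. It is a finite-dataset form of the averaging identities of Xu \cite{xu} and of Yang and Yu \cite{yangyu}, and its bijection belongs to the theory of matching fields \cite{loho}. The second, Lemma \ref{lem:cut}, expresses the fact that assignment costs are M-convex and hence locally described by tree metrics \cite{hirai}.

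Our contribution is to write the second difference of $U_m$ as an average of quadratic forms that are nonnegative on every cut. For Theorem \ref{thm:iid} the form turns out to be a hypermetric inequality \cite{deza}. Theorem \ref{thm:finite} needs a new two-step urn, Lemma \ref{lem:urn}. Like the absorption move of \cite{yangyu}, this urn lowers the number of parts of a composition by biasing towards parts equal to one.

\section{Minibatch Wasserstein as a function of the batch size}

\subsection{Notations and definitions}

\paragraph{Notations}
We write $[a]=\{1,\dots,a\}$. For a real matrix $C$ and sets $I,J$ of rows and columns with $|I|=|J|$, let $M(I,J)$ be the minimum of $\sum_{i\in I}C_{i\sigma(i)}$ over the bijections $\sigma:I\to J$. The datasets $\alpha_n$ and $\beta_n$ are uniform measures on $n$ labelled points each. A batch is identified with its uniform measure. The cost $c$ is any real measurable function that is integrable under the product of the two distributions being compared.

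\begin{definition}[Minibatch losses \cite{fatras20}]
For $C\in\R^{a\times b}$ and $1\le m\le\min(a,b)$, let
\[
U_m(C)=\frac1m\binom am^{-1}\binom bm^{-1}\sum_{|I|=|J|=m}M(I,J).
\]
The \emph{discrete-discrete loss} $U_m(\alpha_n,\beta_n)$ is $U_m(C)$ for the $n\times n$ cost matrix of the datasets. The \emph{continuous loss} is $U_m(\alpha,\beta)=\E\,W(X,Y)$ with $(X,Y)\sim\alpha^{\otimes m}\otimes\beta^{\otimes m}$. The \emph{semi-discrete loss} is $U_m(\alpha_n,\beta)=\E\,W(A,Y)$, where $A$ is a uniform $m$-subset of $\alpha_n$ independent of $Y\sim\beta^{\otimes m}$.
\end{definition}

Drawing batches from datasets with replacement is a special case of the continuous loss.

\subsection{Illustration on simple examples}

\paragraph{Distributions in 1D}
On the line, batches are matched by sorting. This gives a property much stronger than convexity.

\begin{proposition}[Complete monotonicity in 1D]\label{prop:1d}
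Let $\alpha,\beta$ be compactly supported on $\R$, and let $c=|x-y|^p$ with $p\ge1$. There is a finite nonnegative measure $\mu$ on $[0,1]$ such that $U_m(\alpha,\beta)-U_{m+1}(\alpha,\beta)=\int z^{m-1}d\mu(z)$ for all $m\ge1$.
\end{proposition}

\paragraph{Sampling only one side}
Monotonicity in $m$ follows from Jensen's inequality, and it remains true when only one distribution is sampled. Convexity does not. Let $\alpha$ be uniform on $\{0,1\}$, $c=|x-y|$ and $Y\sim\alpha^{\otimes m}$. For $m=1,2,3,4$, the values of $\E\,W(\alpha,Y)$ are $\frac12,\frac14,\frac14,\frac3{16}$. The third sample gains nothing, while the fourth gains $\frac1{16}$.

\paragraph{Two outliers}
Let both datasets have two points at $0$ and $n-2$ points at $1$, with $c=|x-y|^p$. If the two batches contain $k$ and $k'$ points at $0$, their assignment cost is $|k-k'|$. Put $F_2=\PP(k\ge2)=\frac{m(m-1)}{n(n-1)}$ and $F_1=\PP(k\ge1)=\frac{2m}n-F_2$. Then $\E|k-k'|=\frac{4m}n-2F_1^2-2F_2^2$, so
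\[
U_m=\frac4n-\frac{8m}{n^2}+\frac{8m(m-1)}{n^2(n-1)}-\frac{4m(m-1)^2}{n^2(n-1)^2},
\]
and therefore
\begin{equation}\label{eq:outliers}
U_{m-1}-2U_m+U_{m+1}=\frac{8(2n-3m)}{n^2(n-1)^2}.
\end{equation}
Thus \eqref{eq:convex} fails for every $m>2n/3$. By continuity it still fails after a small perturbation that makes the points distinct.

\subsection{Convexity}

Our first result needs no assumption on the geometry, the dimension or the cost.

\begin{theorem}[Diminishing returns]\label{thm:iid}
The continuous loss $U_m(\alpha,\beta)$ satisfies \eqref{eq:convex} for all $m\ge2$. The semi-discrete loss $U_m(\alpha_n,\beta)$ satisfies \eqref{eq:convex} for all $2\le m\le n-1$.
\end{theorem}

The proof shows that \eqref{eq:convex} holds for every matrix with $m+1$ rows and $2m-1$ columns. For two finite datasets, this argument stops at $m=(n+1)/2$. The true range is larger: no pair of datasets loses convexity before the two-outlier example does.

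\begin{theorem}[Two-thirds law]\label{thm:finite}
Let $2\le m\le n-1$. The discrete-discrete loss $U_m(\alpha_n,\beta_n)$ satisfies \eqref{eq:convex} for all datasets and all costs if and only if $3m\le2n$.
\end{theorem}

Necessity is \eqref{eq:outliers}. For sufficiency we work with a $\lfloor3m/2\rfloor\times\lceil3m/2\rceil$ matrix. We represent $U_{m-1}$, $U_m$ and $U_{m+1}$ as three ways of adding two units of mass to one common random target measure, and we compare them cut by cut.

\subsection{Asymptotic shapes}

Proposition \ref{prop:1d} suggests looking for further general laws, such as a sign for third differences. At the scale of large batches there are none.

\begin{theorem}[Characterization of the limit curves]\label{thm:shapes}
For $\varphi:(0,\infty)\to\R$, the following are equivalent.
\begin{enumerate}
\item $\varphi$ is convex and nonincreasing.
\item There are finitely supported distributions $\alpha^{(i)},\beta^{(i)}$ on spaces $\R^{d_i}$, integers $L_i\to\infty$ and constants $c_i$ such that, for the squared Euclidean cost,
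\[
U_{\lceil sL_i\rceil}(\alpha^{(i)},\beta^{(i)})-c_i\longrightarrow\varphi(s)\quad\text{locally uniformly in } s>0.
\]
\end{enumerate}
\end{theorem}

For instance, the loss can decrease at an almost constant rate over a long range of batch sizes and then level off abruptly. The proof uses rare coincidences between samples. Their number per sample grows linearly with $m$, and the cost converts this number into any prescribed convex profile.

\section{Applications to dual potentials}

The gain from one more sample can be measured inside a single batch. Call $(u,v)$ optimal for $C\in\R^{m\times m}$ if it maximizes $\sum_iu_i+\sum_jv_j$ subject to $u_i+v_j\le C_{ij}$.

\begin{definition}[Dual width]
Let $m\ge2$. As $(u,v)$ ranges over the optimal pairs, $v_j-v_{j'}$ ranges over an interval. The \emph{dual width} $\omega(C)$ is the length of this interval, averaged over $j\ne j'$. We write $\omega_m$ for its expectation over a random pair of batches of size $m$.
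\end{definition}

\begin{proposition}[Width and marginal gain]\label{prop:width}
For each of the three losses, $\omega_m=2m\,(U_{m-1}-U_m)$.
\end{proposition}

The proof also shows that $\omega(C)$ is obtained from an optimal assignment by one all-pairs shortest path computation. Convexity turns this quantity into a bound for larger batch sizes.

\begin{corollary}[Bound on the benefit of larger batches]\label{cor:cert}
For $2\le m<m'$,
\[
0\le U_m-U_{m'}\le\frac{m'-m}{2m}\,\omega_m .
\]
This holds for all $m'$ for the continuous loss, for $m'\le n$ for the semi-discrete loss, and for $m'\le 2n/3+1$ for the discrete-discrete loss.
\end{corollary}

In particular, within these ranges, doubling the batch size gains at most $\omega_m/2$. Convexity also allows us to differentiate asymptotic formulas such as \eqref{eq:known}, which monotonicity alone does not.

\begin{corollary}[Asymptotic width]\label{cor:width}
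For the continuous loss, suppose that the bias $b_m=U_m(\alpha,\beta)-W(\alpha,\beta)$ is positive and finite, and that $b_{\lceil\lambda m\rceil}/b_m\to\lambda^{-\gamma}$ for every $\lambda>0$. Then $\omega_m/b_m\to2\gamma$. In particular, for uniform samples on $[0,1]^d$ and $c=|x-y|^p$,
\[
\omega_m\sim\frac{\log m}{\pi m}\quad(d=p=2),\qquad
\omega_m\sim\frac{2p}d\,c_{d,p}\,m^{-p/d}\quad(d\ge3,\ p\ge1).
\]
\end{corollary}

Two typical targets are at distance of order one. On average, their potential difference is nevertheless determined up to the order of the cost of a single matched pair.

\section{Conclusion}

We showed that the continuous and semi-discrete minibatch Wasserstein losses are convex in the batch size, and that for two finite datasets convexity is guaranteed exactly up to two thirds of the data. We characterized the scaling limits of the continuous loss and deduced sharp asymptotics for the width of dual potentials. We have not treated the entropic loss or the Sinkhorn divergence. For datasets of unequal sizes $a,b>m$, our proofs give \eqref{eq:convex} at the two ends and in the middle of the segment $a+b=3m$. We expect it on the whole segment but have not proved this.

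\appendix
\section*{Supplementary material}

\paragraph{Outline.}
Section A.1 sets up the two basic lemmas. Sections A.2 to A.4 prove Theorems \ref{thm:iid} to \ref{thm:shapes}. Section A.5 treats dual potentials, and Section A.6 the 1D case.

\section{Formalism and proofs}

\subsection{Definitions and basic properties}

Fix $C\in\R^{a\times b}$, and let $e_j$ be the $j$-th unit vector. For $x\in\N^b$ with sum $a$, let $f(x)$ be the minimum of $\sum_iC_{i\sigma(i)}$ over the maps $\sigma:[a]\to[b]$ with \emph{counts} $x$, meaning that $|\sigma^{-1}(j)|=x_j$ for all $j$. Let $\bar f(x)$ be the average of $f$ over all permutations of the coordinates of $x$. It depends only on the multiset of nonzero entries of $x$, which we call its \emph{parts}. Shorter vectors are padded with zeros.

Let $\Comp(a,k)$ be the set of compositions of $a$ into $k$ positive parts. It has $\binom{a-1}{k-1}$ elements.

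\begin{lemma}[Subsampling as reweighting]\label{lem:comp}
If $1\le k\le\min(a,b)$ and $x$ is uniform on $\Comp(a,k)$, then $\E\bar f(x)=a\,U_k(C)$.
\end{lemma}

\begin{proof}
By averaging over sets of $k$ columns, we may assume $b=k$. Put $J=[k]$. Since $k\binom ak=a\binom{a-1}{k-1}$, we must prove
\begin{equation}\label{eq:sum}
\sum_{|I'|=k}M(I',J)=\sum_{x\in\Comp(a,k)}f(x).
\end{equation}
By continuity, we may assume that the entries of $C$ are linearly independent over $\mathbb Q$. All optimal assignments are then unique.

Fix a row $i$ and a set $I$ of $k-1$ other rows. Let $\sigma_j$ be the optimal bijection $I\to J\setminus\{j\}$, and let $d_j$ be its cost. Say that row $l$ \emph{prefers} the columns $j$ that minimize $C_{lj}+d_j$. A map sending every row to a preferred column is optimal for its own counts. A row $l\notin I$ has a single preferred column $j_I(l)$, namely its partner in the optimal bijection $I\cup\{l\}\to J$.

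We claim that each $\sigma_j$ uses only preferred columns. Suppose instead that $\sigma_j(l)=p$ and $C_{lq}+d_q<C_{lp}+d_p$. Move $l$ from $p$ to $q$ in $\sigma_j$, superimpose $\sigma_q$, and add a dummy row joined to $j$ and $p$ at zero cost. The result is a $2$-regular bipartite multigraph of cost less than $d_j+d_p$. It splits into two perfect matchings, whose costs are at least $d_j$ and $d_p$. This is a contradiction.

Define $x(I)\in\Comp(a,k)$ by $x(I)_j=1+\#\{l\notin I\cup\{i\}:j_I(l)=j\}$. Extend $\sigma_j$ by $j_I$ to all rows except $i$. By the claim, this extension is the optimal map on these rows with counts $x(I)-e_j$, so it is determined by $x(I)$ and $j$. The rows whose image depends on $j$ are exactly those of $I$, because $\sigma_p$ does not use column $p$. Hence $I\mapsto x(I)$ is injective, and by cardinality it is a bijection onto $\Comp(a,k)$.

Finally, take $j=j_I(i)$ and send $i$ to $j$. This gives the optimal map for $f(x(I))$. Row $i$ therefore pays the same cost in $M(I\cup\{i\},J)$ as in $f(x(I))$. Summing over $I$ and then over $i$ proves \eqref{eq:sum}.
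\end{proof}

For a matrix $T$, write $T(A,A')=\sum_{j\in A,\,j'\in A'}T_{jj'}$. We use the same notation for sums of entries of a vector.

\begin{lemma}[Cut criterion]\label{lem:cut}
Let $y\in\N^b$ have sum $a-2$. Let $T\in\R^{b\times b}$ be symmetric with zero row sums, and suppose that $T(A,A)\ge0$ for all $A\subseteq[b]$. Then $\sum_{j,j'}T_{jj'}\bar f(y+e_j+e_{j'})\ge0$.
\end{lemma}

\begin{proof}
It suffices to prove this for $f$ and then average over the column permutations of $C$. Put $K_{jj'}=f(y+e_j+e_{j'})$. For any columns $i,j,k,l$, distinct or not, we have
\begin{equation}\label{eq:exchange}
K_{ij}+K_{kl}\ge\min(K_{ik}+K_{jl},\,K_{il}+K_{jk}).
\end{equation}
To see this, give each column $h$ a set of $y_h$ ordinary slots, and create four extra slots in columns $i,j,k,l$. The optimizers for $K_{ij}$ and $K_{kl}$ are two matchings of the rows to slots. Both cover all rows and all ordinary slots. The alternating path starting at the extra slot $i$ enters slots through edges of the second matching, so it ends at the extra slot $k$ or $l$. Exchanging the two matchings along this path preserves the total cost and proves \eqref{eq:exchange}.

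Let $G_{jj'}=K_{jj'}+K_{11}-K_{1j}-K_{1j'}$. Applied to $(j,j',l,1)$, inequality \eqref{eq:exchange} reads $G_{jj'}\ge\min(G_{jl},G_{j'l})$. Taking $l=1$ gives $G_{jj'}\ge0$. For each $s\ge0$, the relation $G_{jj'}>s$ is symmetric and transitive, so its graph is a disjoint union of squares $A\times A$, with $A$ in some family $\mathcal A_s$. Since $T$ has zero row and column sums,
\[
\sum_{j,j'}T_{jj'}K_{jj'}=\sum_{j,j'}T_{jj'}G_{jj'}=\int_0^\infty\sum_{A\in\mathcal A_s}T(A,A)\,ds\ge0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:iid}}

Let $a=m+1$ and $b=2m-1$. Split the columns into a set $S$ of size $m-1$ and a set $Z$ of size $m$. Take $y=\one_S$ and $\zeta=\one_Z-\one_S$, and put
\[
T=\zeta\zeta^{\top}-\operatorname{diag}(\zeta).
\]
The entries of $\zeta$ sum to $1$, so $T$ has zero row sums. Also $T(A,A)=\zeta(A)(\zeta(A)-1)\ge0$, because $\zeta(A)$ is an integer. We evaluate the sum in Lemma \ref{lem:cut} block by block.
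\begin{itemize}
\item The block $Z\times Z$ has zero diagonal and contributes $m(m-1)\bar f(1,\dots,1)$, with $m+1$ parts.
\item The two mixed blocks contribute $-2m(m-1)\bar f(2,1,\dots,1)$, with $m$ parts.
\item The block $S\times S$ gives weight $2$ to each of the $\binom m2$ elements of $\Comp(m+1,m-1)$.
\end{itemize}
By Lemmas \ref{lem:comp} and \ref{lem:cut}, $a\,m(m-1)\,[U_{m+1}(C)-2U_m(C)+U_{m-1}(C)]\ge0$.

Now let $C$ be the cost matrix between $m+1$ random sources and $2m-1$ independent draws from $\beta$. The sources are i.i.d.\ with law $\alpha$ in the continuous case, and a uniform subset of $\alpha_n$ in the semi-discrete case. For $k\le m+1$, $\E\,U_k(C)$ is the corresponding loss at batch size $k$. Taking expectations completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:finite}}

By \eqref{eq:outliers}, only sufficiency remains. Set
\[
t=\lfloor m/2\rfloor,\qquad a=m+t,\qquad b=2m-t,\qquad N=m-t+1 .
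\]
If $3m\le2n$, then $m+1\le a\le b\le n$. For $k\le m+1$, $U_k(\alpha_n,\beta_n)$ is the average of $U_k(C)$ over the $a\times b$ submatrices $C$ of the cost matrix. It thus suffices to prove \eqref{eq:convex} for $C\in\R^{a\times b}$. The case $t=1$ was settled in Section A.2, so assume $m\ge4$. Then
\begin{equation}\label{eq:ranges}
3\le t+1\le N\le m-1,\qquad m+1\le3t .
\end{equation}

\paragraph{A two-step urn.}
For integers $s,s'\ge1$, define
\[
p(s)=\frac{(m+1)s-t}{m(m+1)},\qquad P_=(s)=\frac{s(s+1)}{m(m+1)},\qquad
P(s,s')=\frac{m(m-1)ss'-tm(s+s')+t(t+1)}{(m-1)m^2(m+1)}.
\]
These numbers are positive, since
\begin{equation}\label{eq:shifted}
\begin{aligned}
p(1+w)&=\frac{(m+1)w+N}{m(m+1)},\\
P(1+w,1+w')&=\frac{m(m-1)ww'+m(N-2)(w+w')+(N-1)(N-2)}{(m-1)m^2(m+1)}.
\end{aligned}
\end{equation}
Given $x\in\Comp(a,m+1)$, give the pair $(j,j')\in[m+1]^2$ the weight $P_=(x_j)$ if $j=j'$, and $P(x_j,x_{j'})$ otherwise.

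\begin{lemma}[Urn lemma]\label{lem:urn}
These weights form a probability distribution with marginal $p(x_j)$. Let $x$ be uniform on $\Comp(a,m+1)$, and draw $(j,j')$ from this distribution. Then:
\begin{enumerate}
\item $x+e_j$ is distributed as a uniform element of $\Comp(a,m)$ with a $1$ inserted at a uniform position;
\item $x+e_j+e_{j'}$ is distributed as a uniform element of $\Comp(a,m-1)$ with two $1$'s inserted at a uniform pair of positions.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplied by $(m-1)m^2(m+1)$, the sum of the weights over $j'$ is
\[
m(m-1)(a+1)x_j-tm\big((m-1)x_j+a\big)+mt(t+1)=m(m-1)\big((m+1)x_j-t\big).
\]
So the marginal is $p(x_j)$, and $\sum_jp(x_j)=(a-t)/m=1$.

The two laws in the statement are the laws on $\Comp(a+1,m+1)$ and $\Comp(a+2,m+1)$ proportional to $h$ and to $h(h-1)$ respectively, where $h$ is the number of parts equal to $1$. Write a possible outcome as $\one+w$, and let $k=m+1-h$ be the number of nonzero entries of $w$.

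After one step $\sum_jw_j=t$, and the probability of the outcome is proportional to
\[
\sum_{j:\,w_j\ge1}\big((m+1)w_j-t\big)=t(m+1-k)=th .
\]
After two steps $\sum_jw_j=t+1$, and it is proportional to
\begin{align*}
&\sum_{\substack{j\ne j'\\ w_j,w_{j'}\ge1}}\big[m(m-1)w_jw_{j'}-tm(w_j+w_{j'})+t(t+1)\big]+m(m-1)\sum_jw_j(w_j-1)\\
&\qquad=t(t+1)\big[m(m-1)-2m(k-1)+k(k-1)\big]=t(t+1)\,h(h-1).\qedhere
\end{align*}
\end{proof}

\paragraph{The quadratic form.}
Every $x\in\Comp(a,m+1)$ has at most $t-1$ parts larger than $1$, hence at least $N+1$ parts equal to $1$. Delete the first two of those. Place the remaining parts on $S=[m-1]$, and zeros on the set $Z$ of the other $N$ columns. This defines $y\in\N^b$ with sum $a-2$. Let $\nu\ge N-1\ge2$ be the number of entries of $y$ equal to $1$, and put
\[
\rho=\frac{\nu+2}\nu,\qquad \rho'=\frac{(\nu+2)(\nu+1)}{\nu(\nu-1)},\qquad
\rho_j=\begin{cases}\rho&\text{if }y_j=1,\\1&\text{if }y_j\ge2.\end{cases}
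\]
For $j\ne j'$ in $S$, define
\[
q_j=\rho_j\,p(y_j),\qquad Q_{jj}=\rho_jP_=(y_j),\qquad
Q_{jj'}=\begin{cases}\rho'P(1,1)&\text{if }y_j=y_{j'}=1,\\ \rho_j\rho_{j'}P(y_j,y_{j'})&\text{otherwise.}\end{cases}
\]
These factors spread the urn's weight on the $\nu+2$ unit parts of $x$, and on their ordered pairs, evenly over those of $y$. So $Q$ is a symmetric probability distribution with marginal $q$. Moreover, $(y_j,y_{j'},\one_{j=j'})$ has the same law under $Q$ as $(x_j,x_{j'},\one_{j=j'})$ has under the urn.

Take $x$ uniform. By Lemma \ref{lem:urn}, the multisets of parts have the following laws.
\begin{itemize}
\item For $(j,j')\sim Q$, the parts of $y+e_j+e_{j'}$ are those of a uniform element of $\Comp(a,m-1)$.
\item For $j\sim q$ and $l\in Z$, the parts of $y+e_j+e_l$ are those of a uniform element of $\Comp(a,m)$.
\item For $l\ne l'$ in $Z$, the parts of $y+e_l+e_{l'}$ are those of $x$.
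\end{itemize}
Define a symmetric matrix $T$, which depends on $y$, by
\[
T_{jj'}=Q_{jj'},\qquad T_{jl}=-\frac{q_j}N,\qquad T_{ll'}=\frac{\one_{l\ne l'}}{N(N-1)}\qquad(j,j'\in S,\ \ l,l'\in Z).
\]
Its row sums vanish, and Lemma \ref{lem:comp} gives
\[
\E\sum_{j,j'\in[b]}T_{jj'}\bar f(y+e_j+e_{j'})=a\,\big[U_{m-1}(C)-2U_m(C)+U_{m+1}(C)\big].
\]
By Lemma \ref{lem:cut}, Theorem \ref{thm:finite} follows from the next lemma.

\begin{lemma}[Positivity on cuts]\label{lem:pos}
For every such $y$ and every $A\subseteq[b]$, we have $T(A,A)\ge0$.
\end{lemma}

\begin{proof}
Let $B=A\cap S$, $B'=S\setminus B$ and $r=|A\cap Z|$. Then
\begin{equation}\label{eq:cutvalue}
T(A,A)=Q(B,B)-\frac{2r}N\,q(B)+\frac{r(r-1)}{N(N-1)} .
\end{equation}
Since the row sums vanish, $T(A,A)=T(A^c,A^c)$, so we may assume $|B|\le|B'|$. The case $B=\emptyset$ is clear. Three cases remain.

\medskip\noindent\emph{Case 1: $B=\{j\}$ and $y_j=1$.} Here
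\[
T(A,A)=(r-1)\Big(\frac r{N(N-1)}-\frac{2\rho}{m(m+1)}\Big).
\]
This is nonnegative for $r=0$ and $r=1$. For $r\ge2$, use $\rho\le\frac{N+1}{N-1}$, which gives $\rho N(N-1)\le N(N+1)\le m(m+1)$.

\medskip\noindent\emph{Case 2: $B=\{j\}$ and $y_j=s\ge2$.} Let $\tau=t/N\in(0,1)$ and $z=1+\tau=(m+1)/N$. Since $m/(N-1)\ge z$,
\[
m(m+1)\,T(A,A)\ge s(s+1)-2szr+2\tau r+z^2r(r-1).
\]
Let $R$ be a sum of $r$ independent variables, each equal to $2$ with probability $\tau$ and to $1$ otherwise. Then $\E R=zr$ and $\E R(R-1)=2\tau r+z^2r(r-1)$. The right-hand side above is therefore $\E[(s-R)(s-R+1)]$. This is nonnegative because $s-R$ is an integer.

\medskip\noindent\emph{Case 3: $|B|,|B'|\ge2$.} This requires $m\ge5$. Put $H=(N-1)q(B)$. Using $Q(B,B)=q(B)-Q(B,B')$, we rewrite \eqref{eq:cutvalue} as
\[
N(N-1)\,T(A,A)=(H-r)(H-r+1)+V,\qquad V=\sum_{j\in B,\,j'\in B'}v_{jj'},
\]
where $v_{jj'}=(N-1)^2q_jq_{j'}-N(N-1)Q_{jj'}$. The first term is at least $-\frac14$, so it suffices to show $V\ge\frac14$.

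Let $\kappa=\frac{t(N-1)}{(m-1)m^2(m+1)^2}$. Expanding \eqref{eq:shifted} gives
\begin{align*}
v(w,w')&:=(N-1)^2p(1+w)\,p(1+w')-N(N-1)P(1+w,1+w')\\
&\phantom{:}=\kappa\big[2N(N-1)+(m+1)N(w+w')-(m^2-1)ww'\big].
\end{align*}
Put $w_j=y_j-1$. Unless $y_j=y_{j'}=1$, we have $v_{jj'}=\rho_j\rho_{j'}\,v(w_j,w_{j'})$. If $y_j=y_{j'}=1$, the identity $\rho'/\rho^2=1+\frac2{(\nu-1)(\nu+2)}$ gives
\[
v_{jj'}=\rho^2(1-\epsilon)\,v(0,0),\qquad \epsilon=\frac{(m+1)(N-2)}{t(\nu-1)(\nu+2)}\le\frac3{\nu+2},
\]
by $\nu\ge N-1$ and \eqref{eq:ranges}. Hence $\rho^2(1-\epsilon)\ge(\nu+2)(\nu-1)/\nu^2\ge1$. Since $\rho_j\ge1$ and $\rho_jw_j=w_j$, we obtain in all cases
\[
v_{jj'}\ge\kappa\big[2N(N-1)+(m+1)N(w_j\rho_{j'}+\rho_jw_{j'})-(m^2-1)w_jw_{j'}\big].
\]
Let $k=\sum_{j\in B}\rho_j$ and $\sigma=\sum_{j\in B}w_j$, and define $k',\sigma'$ likewise for $B'$. Then $k,k'\ge2$, $k+k'=m+1$ and $\sigma+\sigma'=t-1$. Summing over $B\times B'$ gives
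\begin{equation}\label{eq:V}
V\ge\kappa\big[2N(N-1)|B||B'|+(m+1)\Gamma\big],\qquad \Gamma=N(\sigma k'+k\sigma')-(m-1)\sigma\sigma' .
\end{equation}

We claim that $\Gamma\ge2N(t-1)$. The expression $\Gamma$ is symmetric, so suppose $\sigma\le\sigma'$. Then $\sigma k'+k\sigma'\ge2(t-1)+(m-3)\sigma$, and so
\[
\Gamma\ge2N(t-1)+\sigma\big[(m-3)N-(m-1)\sigma'\big].
\]
If $\sigma\ge1$, then $\sigma'\le t-2\le N-3$, and the bracket is at least $3(m-1)-2N\ge0$. This proves the claim.

Since $|B||B'|\ge2(m-3)$, inequality \eqref{eq:V} yields
\[
V\ge2N\kappa\big[2(N-1)(m-3)+(m+1)(t-1)\big]=
\begin{cases}
\dfrac{(t+1)(6t^2-7t-1)}{2(2t+1)^2(2t-1)}&\text{if }m=2t,\\[3mm]
\dfrac{3(t+2)(t-1)}{2(2t+1)^2}&\text{if }m=2t+1.
\end{cases}
\]
These values are at least $\frac14$ exactly when $4t^3-6t^2-14t\ge1$ and $2t^2+2t\ge13$ respectively. Both conditions hold for $t\ge3$.

Only $m=5$ is left. Then $N=4$, $\kappa=1/600$, the parts of $y$ are $2,1,1,1$, and $\rho=5/3$. The only split is $\{1,1\}$ against $\{2,1\}$, for which $\Gamma=40/3$. So \eqref{eq:V} gives $V\ge(96+80)/600>\frac14$.
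\end{proof}

\subsection{Proof of Theorem \ref{thm:shapes}}

Statement 2 implies statement 1 by passing to the limit in Theorem \ref{thm:iid} and in the monotonicity given by Proposition \ref{prop:width}.

For the converse, we first note that any finite cost matrix $C$ is squared Euclidean up to an additive constant. Take $x_i=(e_i,0)$ and $y_j=(-\frac12C_{\cdot j},h_j)$, with $h_j\in\R$ chosen so that all the $y_j$ have the same norm $\Lambda$. Then $|x_i-y_j|^2=C_{ij}+1+\Lambda^2$. We may therefore use arbitrary costs on finite sets.

The functions satisfying statement 2 form a set that is stable under adding constants. By a diagonal argument, this set is also closed under locally uniform convergence. It thus suffices to treat a convex nonincreasing $\varphi$ on $[0,\infty)$ that has finitely many affine pieces and vanishes on some interval $[s_0,\infty)$, with $s_0>0$.

Fix $0<\varepsilon<1/(2s_0)$. For $u\in[0,\frac12]$, write $\varphi(u/\varepsilon)=\int_u^{1/2}g$, where $g\ge0$ is a nonincreasing step function. Let $g_0$ be its maximum. For an integer $L$, put $K=\lceil L/(4\varepsilon)\rceil$ and consider the following distributions and cost.
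\begin{itemize}
\item A source is a \emph{joker} with probability $\frac12$. Otherwise it carries a uniform label in $[K]$.
\item With probability $\frac12$, a target carries a uniform label in $[K]$ and has price $g_0$. Otherwise it has no label and has price $g(\xi)$, with $\xi$ uniform on $[0,\frac12]$.
\item A pair is \emph{free} if the source is a joker or the two labels agree. A free pair costs $0$, and any other pair costs the price of its target.
\end{itemize}

In batches of size $m$, let $D$ be the number of jokers. Let $R=\sum_l\min(a_l,b_l)$, where $a_l$ and $b_l$ count the sources and the targets with label $l$. An assignment has at most $D+R$ free pairs. Labelled targets have the highest price, so we can serve $D+R$ targets of highest prices for free: match $R$ of them by label, and use the jokers on the most expensive remaining ones. The optimal assignment cost is therefore the sum of the $m-D-R$ lowest prices.

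Let $m=\lceil sL\rceil$ and $L\to\infty$. The counts $a_l,b_l$ converge in law, with bounded second moments, to independent Poisson variables $\eta,\eta'$ of mean $\lambda=2\varepsilon s$. Hence
\[
\E R/m\longrightarrow\psi(\lambda):=\frac{\E\min(\eta,\eta')}{2\lambda}\le\frac12 .
\]
Changing one sample changes $R$ by at most $1$, so $\operatorname{Var}R\le m$ by the Efron--Stein inequality. Also $D/m\to\frac12$ in probability, and the empirical law of the prices converges. By bounded convergence,
\[
U_{\lceil sL\rceil}\longrightarrow\int_{\psi(2\varepsilon s)}^{1/2}g=\varphi\big(\psi(2\varepsilon s)/\varepsilon\big).
\]
As $\lambda\to0$ we have $\psi(\lambda)\sim\lambda/2$, so the right-hand side tends to $\varphi(s)$ as $\varepsilon\to0$. Both convergences are locally uniform, because the functions are monotone and the limits are continuous. \qed

\subsection{Dual potentials}

\begin{proof}[Proof of Proposition \ref{prop:width}]
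Let $C\in\R^{m\times m}$, and relabel the rows so that the identity is an optimal assignment. The optimal pairs are those with $u_i=C_{ii}-v_i$ and $v_j-v_i\le C_{ij}-C_{ii}$ for all $i,j$. Give the arc $i\to j$ the length $C_{ij}-C_{ii}$. There is no negative cycle. The maximum of $v_j-v_{j'}$ is the shortest path length $\delta(j',j)$, and it is attained by $v=\delta(j',\cdot)$.

Take a simple shortest path from $j'$ to $j$, and for each of its arcs $i\to i'$ move row $i$ to column $i'$. The resulting map has counts $\one+e_j-e_{j'}$ and cost $f(\one)+\delta(j',j)$. By weak duality, no map with these counts costs less. Hence
\[
\omega(C)=\frac2{m(m-1)}\sum_{j\ne j'}\big[f(\one+e_j-e_{j'})-f(\one)\big]=2m\big(U_{m-1}(C)-U_m(C)\big),
\]
by Lemma \ref{lem:comp} with $a=b=m$. Now take the expectation over batches.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cert}]
By Theorems \ref{thm:iid} and \ref{thm:finite}, inequality \eqref{eq:convex} holds at $m,\dots,m'-1$. Each of the $m'-m$ decrements between $m$ and $m'$ therefore lies between $0$ and $U_{m-1}-U_m=\omega_m/(2m)$.
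\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:width}]
We use the classical monotone density argument \cite{bgt}. Let $0<\lambda<1<\lambda'$. For large $m$, Theorem \ref{thm:iid} and Proposition \ref{prop:width} give
\[
\frac{b_m-b_{\lceil\lambda'm\rceil}}{\lceil\lambda'm\rceil-m}\le\frac{\omega_m}{2m}\le\frac{b_{\lceil\lambda m\rceil}-b_m}{m-\lceil\lambda m\rceil}.
\]
After multiplication by $m/b_m$, the outer terms tend to $\frac{1-(\lambda')^{-\gamma}}{\lambda'-1}$ and $\frac{\lambda^{-\gamma}-1}{1-\lambda}$. Both tend to $\gamma$ as $\lambda,\lambda'\to1$. The two examples follow from \eqref{eq:known}, with $\gamma=1$ and $\gamma=p/d$.
\end{proof}

\subsection{1D case}

\begin{proof}[Proof of Proposition \ref{prop:1d}]
We have $(y-x)_+^p=\int\one_{x\le u}\one_{y>v}\,d\Theta(u,v)$ for a nonnegative measure $\Theta$. For $p=1$ it is Lebesgue measure $du$ on the diagonal $u=v$. For $p>1$ it has density $p(p-1)(v-u)^{p-2}$ on $u<v$.

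In the sorted matching, the number of pairs with $x\le u$ and $y>v$ is $(S_m)_+$, where $S_m=\sum_{i\le m}\xi_i$ and $\xi_i=\one_{X_i\le u}-\one_{Y_i\le v}$. The term $(x-y)_+^p$ is treated symmetrically. So $U_m$ is a nonnegative mixture of sequences $w_m=\E(S_m)_+/m$, and it suffices to represent $w_m-w_{m+1}$.

Let $F=\PP(X_1\le u)$ and $G=\PP(Y_1\le v)$. The steps $+1$ and $-1$ have probabilities $a=F(1-G)$ and $b=G(1-F)$. If $ab=0$, then $w_m$ is constant. Otherwise, exchangeability gives
\[
w_m=\E[\xi_m\one_{S_m\ge1}]=a\,\PP(S_{m-1}\ge0)-b\,\PP(S_{m-1}\ge2).
\]
Put $\pi_k=\PP(S_{m-1}=k)$ and $\phi(\theta)=1-a-b+2\sqrt{ab}\cos\theta$. Fourier inversion after exponential tilting gives $\pi_k=(a/b)^{k/2}\frac1\pi\int_0^\pi\phi^{m-1}\cos(k\theta)\,d\theta$. In particular $a\pi_{-1}=b\pi_1$, so
\[
w_m-w_{m+1}=-a(a\pi_{-1}-b\pi_0)+b(a\pi_1-b\pi_2)=ab\,\pi_0-b^2\pi_2=\frac{2ab}\pi\int_0^\pi\phi(\theta)^{m-1}\sin^2\theta\,d\theta .
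\]
Finally $0\le\phi\le1$, because $a+b\ge2\sqrt{ab}$ and $1-a-b=FG+(1-F)(1-G)\ge2\sqrt{ab}$. The resulting measure $\mu$ has total mass $U_1-U_2<\infty$.
\end{proof}

\end{document}
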